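# EXACT ALMOST SURE RATES FOR KERNEL-BASED ONLINE GRADIENT DESCENT WITH LARGE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single runs of unregularized kernel online gradient descent with a constant step size. In infinite dimension the admissible step sizes turn out to depend on the function being learned. For noise-free labels, the threshold for almost sure convergence on the whole RKHS is the mean-square threshold, which is false in finite dimension. Under an embedding condition we find the exact almost sure exponent: if the mean iterate converges like $t^{-\beta}$ and the step size has tail index $\alpha$, then a run has exponent $1/\alpha-\beta$. For noisy labels, the average of $t^\nu$ runs converges almost surely if $\nu>1/(\alpha-1)$ and is unbounded if $\nu<1/(\alpha-1)$.

## 1. Introduction.

An online algorithm reads each example once, and its user sees only one run. We consider the least squares algorithm

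$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\,(f_t(x_t)-y_t)K_{x_t}\tag{1}$$

in a reproducing kernel Hilbert space (RKHS). Its error analysis goes back to [22], and almost sure convergence for decaying steps is studied in [14]. Chen [4] takes $\eta_t=t^{-\theta}/\mu$ and argues that the size of $\mu$ should not be dictated by the proof. That paper bounds $\mathbb E\|f_t\|_K$ by an iterative argument when $\mu\ge\kappa^2:=\sup_xK(x,x)$, and then averages several machines. We ask what restriction the algorithm itself places on $\mu$. If $\theta>0$, only finitely many steps exceed $1/\kappa^2$. We therefore take $\theta=0$ and $\eta_t=\eta=1/\mu$.

For noise-free labels and steps up to about $1/\kappa^2$, polynomial rates in expectation are known [1, 20, 7]. Larger steps have been studied in two ways. The first asks for bounded second moments. Défossez and Bach [6] identified a threshold in finite dimension and conjectured that above it the algorithm diverges from some starting point. Exact mean-square criteria appear in [16, 19, 21]. The second asks for stability of a single run. In finite dimension this is a weaker requirement, decided by a Lyapunov exponent [3]. Stable runs can still have large spikes [10], and with noise they have power-law tails whose index $\alpha$ is given by Kesten's theory [12, 11, 5]. None of these criteria involves the regularity of the target.

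We show that in infinite dimension the criterion does involve it. The reason is that the mean error decays only polynomially, say like $t^{-\beta}$, so the run keeps receiving perturbations of that size. Each is amplified by a factor $R$ with probability about $R^{-\alpha}$, and the largest of $t$ such factors is about $t^{1/\alpha}$. Thus regularity $\beta$ requires stability of the moment of order $1/\beta$.

The same effect matters for distributed learning. The usual results bound the number of machines from above [4, 15]. For almost sure convergence with large steps we obtain a sharp bound from below.

Three of our ideas have precedents. Lemma 3.1 is an analogue of the quasi-multiplicativity of irreducible matrix products [8]. Lemma 3.7 is a finite-size criterion of the kind used in statistical mechanics [17]. That almost sure convergence on a whole space forces a quantitative bound is the theme of Stein's maximal principle [18].

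Let $X\subset\mathbb R^d$ be compact and connected. The data $z_t=(x_t,y_t)$ are drawn independently from a measure $\rho$ with bounded labels, regression function $f_\rho$, and marginal $\rho_X$ of full support. We write $\|\cdot\|_p$ for the norm of $L^p(\rho_X)$. Throughout, $K$ is a Mercer kernel with $K(x,x)>0$ whose RKHS $\mathcal H_K$ is **infinite dimensional**. The operator $Lg=\int g(x)K_x\,d\rho_X(x)$ has positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ with $L^2$-orthonormal eigenfunctions $\psi_k$. By Mercer's theorem the functions $\varphi_k=\sqrt{\lambda_k}\psi_k$ form an orthonormal basis of $\mathcal H_K$, and $\sum_k\varphi_k(x)^2$ converges uniformly. The space $L^\beta(L^2)$ is the range of the operator $L^\beta$, with norm $\|L^{-\beta}g\|_2$.

In the distributed algorithm, $f_t^1,f_t^2,\dots$ are runs of (1) on independent data, and

$$\bar f_t=\frac1{J_t}\sum_{j=1}^{J_t}f_t^j.\tag{2}$$

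## 2. Main result.

Put $T_xg=g-\eta g(x)K_x$ and $A_t=T_{x_t}\cdots T_{x_1}$. With the operator norm of $\mathcal H_K$, define

$$\Lambda(p)=\lim_{t\to\infty}\frac1t\log\mathbb E\|A_t\|^p,\qquad \alpha=\sup\{p\ge0:\Lambda(p)=0\}.\tag{3}$$

The limit exists by submultiplicativity. It is convex in $p$, and it is nonnegative because $A_t-I$ has finite rank. Hence $\Lambda(p)=0$ for $p\le\alpha$ and $\Lambda(p)>0$ for $p>\alpha$. We call $\alpha$ the *tail index* of the step size. The threshold of [6] is

$$\eta_*=\inf_Q\frac{2\operatorname{tr}(QLQ)}{\int\langle K_x,QK_x\rangle_K^2\,d\rho_X(x)},\tag{4}$$

where $Q$ ranges over the nonzero self-adjoint operators of finite rank on $\mathcal H_K$. By Lemma 3.4, $\alpha=\infty$ exactly when $\eta\le2/\kappa^2$. Moreover $\alpha\ge2$ for $\eta<\eta_*$, and $\alpha<2$ for $\eta>\eta_*$.

Our first theorem needs no further assumption on the kernel.

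**Theorem 2.1.** *Let $y=f_\rho(x)$.*

*(i) If $\eta<\eta_*$, then $\|f_t-f_\rho\|_K\to0$ almost surely for every $f_\rho\in\mathcal H_K$.*

*(ii) If $\eta>\eta_*$, then $\sup_t\|f_t\|_2=\infty$ almost surely for every $f_\rho$ in a residual subset of $\mathcal H_K$.*

Part (ii) is a pathwise form of the conjecture in [6], and it fails in finite dimension. Indeed, take $K(x,x')=a(x)a(x')$ with $a>0$ nonconstant. At $\eta=\eta_*$ we have $\int|1-\eta a^2|^2d\rho_X=1$, so $\int|1-\eta a^2|\,d\rho_X<1$. The latter inequality persists for slightly larger $\eta$, and it gives almost sure convergence for every target in $\mathcal H_K$.

For the regularity classes used in [4], the threshold moves with $\beta$.

**Theorem 2.2.** *Let $X$ be the closure of a bounded Lipschitz domain, and let $\rho_X$ have a density bounded above and away from zero. Let $\mathcal H_K$ be the Sobolev space $H^s$, $s>d$, with an equivalent norm. Let $y=f_\rho(x)$ and $\frac12\le\beta<1-\frac d{2s}$.*

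*(i) If $\alpha\beta>1$ and $\eta\ne\eta_*$, then $\|f_t-f_\rho\|_K\to0$ almost surely for every $f_\rho\in L^\beta(L^2)$.*

*(ii) If $\alpha\beta<1$, then $\sup_t\|f_t\|_2=\infty$ almost surely for every $f_\rho$ in a residual subset of $L^\beta(L^2)$.*

For rates we use the embedding condition of [9, 1]:

$$\sup_x\|L^{-b/2}K_x\|_K^2=\sup_x\sum_k\lambda_k^{1-b}\psi_k(x)^2<\infty\quad\text{for some }b\in(\tfrac12,1).\tag{E}$$

In the setting of Theorem 2.2 it holds for all $b<1-d/(2s)$. The next theorem is our central result. It applies to individual targets, which need not lie in $\mathcal H_K$. Its hypotheses on the target concern only deterministic gradient descent, since $f_\rho-\mathbb Ef_{t+1}=(I-\eta L)^tf_\rho$.

**Theorem 2.3.** *Assume (E), $\eta\neq\eta_*$ and $1/b<\alpha<\infty$. Let $y=f_\rho(x)$, and suppose that for some $0\le\beta<b$,*

$$\limsup_{t\to\infty}\frac{\log\|\mathbb Ef_t-f_\rho\|_\alpha}{\log t}=-\beta,\qquad \limsup_{t\to\infty}\frac{\log\|\mathbb Ef_t-f_\rho\|_\infty}{\log t}<\frac1\alpha-\beta.\tag{5}$$

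*Then $(\mathbb E\|f_t-f_\rho\|_p^p)^{1/p}=O(t^{-\beta+\varepsilon})$ for all $1\le p<\alpha$ and $\varepsilon>0$, whereas almost surely*

$$\limsup_{t\to\infty}\frac{\log\|f_t-f_\rho\|_r}{\log t}=\frac1\alpha-\beta\qquad\text{for all }1\le r\le\infty.$$

In particular, if $\alpha>2$ and $0<\beta<1/\alpha$, the expected excess risk tends to zero polynomially while almost every run is unbounded. The loss $1/\alpha$ vanishes exactly when $\mu\ge\kappa^2/2$. In this sense the condition of [4] is necessary up to a factor two.

Finally we allow noise and average several machines.

**Theorem 2.4.** *Assume (E), $\eta\ne\eta_*$ and $1/b<\alpha<\infty$. Let $f_\rho\in\mathcal H_K$, let $\operatorname{Var}(y|x)$ be bounded away from zero, and take $J_t=\lceil t^\nu\rceil$ in (2).*

*(i) If $\nu>1/(\alpha-1)$, then $\|\bar f_t-f_\rho\|_\infty\to0$ almost surely.*

*(ii) If $0\le\nu<1/(\alpha-1)$, then almost surely*

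$$\limsup_{t\to\infty}\frac{\log\|\bar f_t-f_\rho\|_r}{\log t}=\frac{1+\nu}\alpha-\nu>0\qquad\text{for all }1\le r\le\infty.$$

We do not decide the boundary cases $\eta=\eta_*$, $\alpha\beta=1$ and $\nu=1/(\alpha-1)$, and we give no rate for $\alpha\le1/b$. The example ending Section 3 shows that the hypotheses hold for a set of tail indices dense in $(1,\infty)$.

## 3. Proof of main result.

Constants $C,c>0$ may change from line to line and do not depend on time. Integrals over $X$ are taken against $\rho_X$. Write $S=I-\eta L$, $[Z]_p=(\mathbb E|Z|^p)^{1/p}$ and $\bar p=\min\{p,2\}$.

The operators $T_x$ act on all bounded measurable functions, and $\mathbb EA_tg=S^tg$. Without noise, $f_\rho-f_{t+1}=A_tf_\rho$. The residuals $e_t(g)=(A_{t-1}g)(x_t)$ satisfy

$$A_tg=g-\eta\sum_{s\le t}e_s(g)K_{x_s},\qquad\|A_tg\|_K^2\le\|g\|_K^2+\eta^2\kappa^2\sum_{s\le t}e_s(g)^2,\tag{6}$$

the latter for $g\in\mathcal H_K$. Since $\min_x\|K_x\|_1>0$,

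$$|e_t(g)|\le C(\|A_tg\|_1+\|A_{t-1}g\|_1).\tag{7}$$

Let $x_0$ be one more independent input, let $\mathcal F_t=\sigma(x_0,z_1,\dots,z_t)$, and put

$$m_t(p)=[e_t(K_{x_0})]_p,\qquad G_{s,t}=(T_{x_{t-1}}\cdots T_{x_{s+1}}K_{x_s})(x_t).$$

Given $x_s=x$, the variable $G_{s,t}$ has the law of $e_{t-s}(K_x)$.

For Hilbert space valued martingale differences $D_s$ and $1<p<\infty$, Burkholder's inequality [2] bounds $[\|\sum D_s\|]_p$ by $C_p[(\sum\|D_s\|^2)^{1/2}]_p$. Hence

$$\Big[\big\|\textstyle\sum_sD_s\big\|\Big]_p^{\bar p}\le C_p\sum_s\big[\|D_s\|\big]_p^{\bar p}.\tag{8}$$

We first show that every function is amplified at least as much as a random kernel section.

**Lemma 3.1.** *Let $p\ge1$ and $a_t(g)=\mathbb E\|A_tg\|_p^p=\mathbb E|e_{t+1}(g)|^p$. There are $k_0\in\mathbb N$ and $c>0$ such that, for all bounded $g$ and $t\ge0$,*

$$\sum_{j=0}^{k_0}a_{t+j}(g)\ge c\,m_{t+1}(p)^p\,\|g\|_p^p.$$

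**Proof.** Put $h_t(x)=a_t(K_x)$, so that $\int h_t=m_{t+1}(p)^p$. Apply $a_t$ to the identity $\eta g(x)K_x=g-T_xg$ and integrate over $x$. This gives

$$\int|g|^ph_t\le C\,(a_t(g)+a_{t+1}(g)).\tag{9}$$

Let $\mathcal P$ be the integral operator with kernel $|K|^p$. For $g=K_x$, (9) reads $\mathcal Ph_t\le C(h_t+h_{t+1})$.

The kernel is positive near the diagonal, $X$ is compact and connected, and $\rho_X$ has full support. So some power $\mathcal P^{k_0-1}$ has a strictly positive continuous kernel. Therefore, pointwise,

$$c\int h_t\le\mathcal P^{k_0-1}h_t\le C\sum_{j<k_0}h_{t+j}.$$

Multiply by $|g|^p$, integrate, and use (9) again. $\square$

**Lemma 3.2.** *For $p\ge1$, $\Lambda(p)=0$ if and only if $\sup_tm_t(p)<\infty$. In this case*

$$\mathbb P\big(\sup_t|e_t(K_{x_0})|>B\big)\le CB^{-p}\qquad(B>0).$$

**Proof.** Telescoping gives $e_t(g)=g(x_t)-\eta\sum_{s<t}g(x_s)G_{s,t}$. By (6),

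$$\|A_t\|\le1+\eta\kappa^2t+\eta^2\kappa^2\sum_{s<r\le t}|G_{s,r}|.$$

If $m_t(p)$ is bounded, then $[\|A_t\|]_p=O(t^2)$, so $\Lambda(p)=0$.

Conversely, let $\Lambda(p)=0$ and $\frac12\le z<1$. Then $R(g)=\sum_tz^ta_t(g)$ is finite on $\mathcal H_K$, and $z\int R(T_xg)\le R(g)$. Put $\bar R=\mathbb ER(K_{x_0})\in(0,\infty)$. Summing Lemma 3.1 against $z^t$ gives $R(g)\ge c\bar R\|g\|_p^p$, with $c$ independent of $z$.

Thus $z^tR(A_tK_{x_0})/\bar R$ is a nonnegative supermartingale of initial mean one, and it dominates $cz^t\|A_tK_{x_0}\|_p^p$. Take expectations, apply the maximal inequality, and let $z\uparrow1$. Together with (7), this proves both assertions. $\square$

The next lemma is the source of the lower bounds. Above the tail index, many small errors cannot occur without a large one.

**Lemma 3.3.** *Let $q\ge1$ and $q>\alpha$. There are $C,c>0$ such that, for all bounded $g$, $B>0$ and $n\ge1$, the time $\tau=\inf\{t:|e_t(g)|>B\}$ satisfies*

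$$\mathbb E\sum_{0\le t<\tau\wedge n}\int\min\{|A_tg|,B\}^q=\mathbb E\sum_{t=1}^{\tau\wedge n}\min\{|e_t(g)|,B\}^q\le CB^q\big(\mathbb P(\tau\le2n)+e^{-cn}\big).$$

**Proof.** The equality follows by conditioning. By Lemma 3.2, $m_t(q)$ is unbounded. So Lemma 3.1 provides $t_0\ge1$ such that, for all bounded $h$,

$$2(k_0+1)\|h\|_q^q\le\sum_{j=0}^{k_0}\mathbb E|e_{1+t_0+j}(h)|^q.\tag{10}$$

Put $n_0=t_0+k_0+1$ and $d_t=\mathbb E(|e_t(g)|^q\mathbf 1_{\tau>t})$. Take $h=g\mathbf 1_{|g|\le B}$, so that $\|h\|_q^q=d_1$.

For $i\le n_0$ we have $|e_i(h)|\le(1+\eta\kappa^2)^{n_0}B$. Also $e_i(h)=e_i(g)$ unless one of $x_1,\dots,x_i$ lies in $\{|g|>B\}$, which has probability at most $n_0\mathbb P(\tau=1)$. Hence

$$\mathbb E|e_i(h)|^q\le d_i+CB^q\,\mathbb P(\tau\le n_0).$$

Insert this in (10). The constants do not depend on $g$, so the result applies conditionally to $A_{t-1}g$ on $\{\tau\ge t\}$:

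$$2(k_0+1)d_t\le\sum_{j=0}^{k_0}d_{t+t_0+j}+CB^q\,\mathbb P(t\le\tau<t+n_0).$$

The sums $s_n=\sum_{t\le n}d_t$ therefore satisfy $s_n\le\frac12s_{n+n_0}+CB^q\,\mathbb P(\tau\le n+n_0)$. Iterate $\lfloor n/n_0\rfloor$ times and use $s_{2n}\le2nB^q$. This proves the lemma, since the quantity to be bounded is $s_n+B^q\mathbb P(\tau\le n)$. $\square$

Letting $n\to\infty$ and using Markov's inequality on $\{\tau=\infty\}$, we obtain

$$\mathbb P\Big(\sum_t|e_t(g)|^q>B^q\Big)\le C\,\mathbb P\big(\sup_t|e_t(g)|>B\big).\tag{11}$$

**Lemma 3.4.** *(a) If $\eta>\eta_*$, then $\alpha<2$.*

*(b) If $\eta<\eta_*$, then $\sum_t\mathbb Ee_t(g)^2\le C\|g\|_K^2$ on $\mathcal H_K$, and $\alpha\ge2$.*

*(c) $\alpha=\infty$ if and only if $\eta\kappa^2\le2$.*

**Proof.** (a) The map $\mathcal TQ=\int T_xQT_x$ is self-adjoint on the Hilbert–Schmidt operators, and $\|\mathcal T\|^t=\|\mathcal T^t\|\le\mathbb E\|A_t\|^2$. We have

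$$\langle Q,\mathcal TQ\rangle_{HS}=\|Q\|_{HS}^2-2\eta\operatorname{tr}(QLQ)+\eta^2\int\langle K_x,QK_x\rangle_K^2$$

for self-adjoint $Q$. By (4), $\|\mathcal T\|>1$, so $\Lambda(2)>0$.

(b) For bounded $w\ge0$ define a positive operator $Q_w$ and a function $\mathcal Kw$ by

$$\langle g,Q_wg\rangle_K=\int_0^\infty\!\!\int w\,(e^{-uL}g)^2\,d\rho_X\,du,\qquad\mathcal Kw(x)=\langle K_x,Q_wK_x\rangle_K.$$

Then $\|Q_w\|\le\|w\|_\infty/2$. In the basis $\varphi_k$ we have $(\lambda_i+\lambda_j)(Q_w)_{ij}=\int w\varphi_i\varphi_j$. So the compression $Q$ of $Q_w$ to the first $n$ basis vectors satisfies $2\operatorname{tr}(QLQ)=\int w\langle K_x,QK_x\rangle_K$. Using (4) and Cauchy–Schwarz, and letting $n\to\infty$, we get $\|\mathcal Kw\|_2\le\|w\|_2/\eta_*$.

Splitting the time integral at $U$ also gives

$$\|\mathcal Kw\|_\infty\le U\kappa^4\|w\|_1+\tfrac12\|w\|_\infty\sup_x\|e^{-UL}K_x\|_K^2.$$

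The supremum tends to zero as $U\to\infty$, by Dini's theorem. Hence the increasing sequence $w_0=1$, $w_{n+1}=1+\eta\mathcal Kw_n$ is bounded, first in $L^2$ and then uniformly. Its limit solves $w-\eta\mathcal Kw=1$. Expanding the square,

$$\int\langle T_xg,Q_wT_xg\rangle_K=\langle g,Q_wg\rangle_K-\eta\int(w-\eta\mathcal Kw)g^2=\langle g,Q_wg\rangle_K-\eta\|g\|_2^2.$$

Summing along the run proves the bound. Lemma 3.2 then gives $\alpha\ge2$.

(c) If $\eta\kappa^2\le2$, each $T_x$ is a contraction. Otherwise $\eta K(x,x)=2+4\delta$ for some $x$ and $\delta>0$. Let $v=K_x/\|K_x\|_K$, and let $V$ be a neighbourhood of $x$ on which $\|T_{x'}-T_x\|\le\delta$. For $x'\in V$, the operator $T_{x'}$ preserves the cone $\{uv+w:w\perp v,\ \|w\|_K\le|u|\}$ and multiplies $|u|$ by at least $1+2\delta$. So $\Lambda(p)\ge\log\rho_X(V)+p\log(1+2\delta)$, which is positive for large $p$. $\square$

The next two lemmas give criteria for convergence and for divergence.

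**Lemma 3.5.** *If $g\in\mathcal H_K$ and $\sum_t\mathbb E|e_t(g)|^p<\infty$ for some $1<p\le2$, then $\|A_tg\|_K\to0$ almost surely.*

**Proof.** Write $u_t=A_tg$. Then

$$u_t=Su_{t-1}+\zeta_t,\qquad\zeta_t=-\eta\big(e_t(g)K_{x_t}-\mathbb E(e_t(g)K_{x_t}\mid\mathcal F_{t-1})\big).\tag{12}$$

Let $P$ project onto the closed span of $\{\varphi_k:k>n\}$, where $\eta\lambda_n\le1$. Put $\varepsilon_n=\sup_x\|PK_x\|_K^p$, which tends to zero. The gradient of $\|\cdot\|_K^p$ is Hölder continuous of order $p-1$, so

$$\mathbb E(\|Pu_t\|_K^p\mid\mathcal F_{t-1})\le\|Pu_{t-1}\|_K^p+C\varepsilon_n\|u_{t-1}\|_p^p.$$

Thus $\|Pu_t\|_K^p+C\varepsilon_n\mathbb E(\sum_{s\ge t}\|u_s\|_p^p\mid\mathcal F_t)$ is a nonnegative supermartingale. Its initial value tends to zero as $n\to\infty$, so $\sup_t\|Pu_t\|_K\to0$ in probability. For fixed $n$, $(I-P)u_t\to0$ almost surely, because $\|u_t\|_p\to0$. $\square$

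**Lemma 3.6.** *Let $\max\{1,\alpha\}<q<2$, $q'=q/(q-1)$ and $\beta\ge\frac12$. For $0\ne w\in\mathcal H_K$ and $t\in\mathbb N$ put*

$$\Phi(w,t)=t^{-1/q}\|w\|_{q'}+t^{1/q'}\|Lw\|_{q'}.$$

*If $\sup_{w,t}\|L^\beta w\|_2/\Phi(w,t)=\infty$, then $\sup_t\|A_tg\|_2=\infty$ almost surely for all $g$ in a residual subset of $L^\beta(L^2)$.*

**Proof.** Suppose that $\sup_t\|A_tg\|_2<\infty$ with positive probability. On that event the residuals are bounded by (7), so they lie in $\ell^q$ almost surely by Lemma 3.3. By (6), $\|A_tg\|_\infty$ is then bounded. A second use of Lemma 3.3 gives $\sum_t\|A_tg\|_q^q<\infty$ there. So for some $B$ the event

$$E=\Big\{\sum_t|e_t(g)|^q+\sum_t\|A_tg\|_q^q\le B^q\Big\}$$

has probability $\pi>0$.

Fix $w$ and $t$. By Markov's inequality, some outcome in $E$ satisfies $\sum_{i\le t}|Lw(x_i)|^{q'}\le2t\|Lw\|_{q'}^{q'}/\pi$. For this outcome choose $0\le s<t$ with $\|A_sg\|_q\le Bt^{-1/q}$. By (6) and Hölder's inequality,

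$$\Big|\int gw\Big|=\Big|\int(A_sg)w+\eta\sum_{i\le s}e_i(g)\,Lw(x_i)\Big|\le C_g\Phi(w,t),$$

with $C_g$ independent of $w$ and $t$.

The functionals $g\mapsto\Phi(w,t)^{-1}\int gw$ have unbounded norms on $L^\beta(L^2)$. By the Banach–Steinhaus theorem they are pointwise bounded only on a meagre set. $\square$

We now turn to moment bounds. Put $\|g\|_*=\|L^{b/2}g\|_K$, which is a Hilbert norm. If $\eta\lambda_1<2$, then $|1-\eta\lambda_k|\le e^{-c\lambda_k}$. Under (E) this gives

$$\|g\|_\infty\le C\|g\|_*,\qquad\|S^tK_x\|_K\le C(1+t)^{-b/2},\qquad\|S^tK_x\|_*\le C(1+t)^{-b}.\tag{13}$$

For every bounded $g$, (12) gives

$$A_tg-S^tg=\sum_{s\le t}S^{t-s}\zeta_s.\tag{14}$$

For a bounded operator $U$ and either Hilbert norm, $[\|U\zeta_s\|]_p\le2\eta\,[e_s(g)]_p\sup_x\|UK_x\|$. We also use the elementary estimate

$$\sum_{s=1}^t(1+t-s)^{-v}s^{-u}=O(t^{-u})\qquad(v>1,\ u\le v).\tag{15}$$

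**Lemma 3.7.** *Assume (E), $\eta\lambda_1<2$ and $p>1/b$. Put $\sigma_n=1+\sum_{t\le n}m_t(p)^{\bar p}$. There is $c_0>0$, depending only on $p$, $b$, $\eta$ and the constants in (13), with the following property. If $\sigma_n<c_0n^{b\bar p-1}$ for one $n$, then $m_t(p)=O(t^{-b})$.*

**Proof.** Let $v_t=[\|A_tK_{x_0}\|_K]_p^{\bar p}$. By (8), (13) and (14),

$$v_t\le C(1+t)^{-b\bar p/2}+C\sum_{s\le t}(1+t-s)^{-b\bar p/2}m_s(p)^{\bar p}.$$

Since $b\bar p/2<1$, it follows that $\sum_{t=0}^nv_t\le Cn^{1-b\bar p/2}\sigma_n$. So some $s\in[0,n]$ satisfies $v_s+v_{n-s}\le Cn^{-b\bar p/2}\sigma_n$.

The operators $T_x$ are self-adjoint on $\mathcal H_K$, so

$$e_{n+1}(K_{x_0})=\langle A_sK_{x_0},\,T_{x_{s+1}}\cdots T_{x_n}K_{x_{n+1}}\rangle_K.$$

The two vectors are independent, and the second has the law of $A_{n-s}K_{x_0}$. Hence

$$m_{n+1}(p)^{\bar p}\le v_sv_{n-s}\le Cn^{-b\bar p}\sigma_n^2.\tag{16}$$

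It follows that $\sigma_n^{-1}-\sigma_{n+1}^{-1}\le Cn^{-b\bar p}$. As $b\bar p>1$, we get $\lim_t\sigma_t^{-1}\ge\sigma_n^{-1}-C'n^{1-b\bar p}$. Take $c_0=1/C'$. Under the hypothesis $\sigma_t$ is bounded, and (16) finishes the proof. $\square$

**Proposition 1.** *Assume (E), $\eta\ne\eta_*$ and $1/b<p<\alpha$. Then $\eta\lambda_1<2$ and $\sup_x[e_t(K_x)]_p=O(t^{-b})$. If $g$ is bounded and $\|S^tg\|_p=O(t^{-\beta})$ for a real number $\beta\le b$, then*

$$[e_t(g)]_p+\big[\|A_tg-S^tg\|_*\big]_p=O(t^{-\beta}).$$

**Proof.** *Step 1: the mean is stable.* If $\eta<\eta_*$, then $\sum_tm_t(2)^2<\infty$ by Lemma 3.4. If $\eta>\eta_*$, then $1<\alpha<2$. In that case Lemma 3.2 at the exponent $\alpha$, together with (11), gives

$$\mathbb E\Big(\sum_t|e_t(K_{x_0})|^q\Big)^{p/q}<\infty\qquad(p<\alpha<q).\tag{17}$$

In both cases $m_t(1)\to0$, in the second by dominated convergence. Since

$$\mathbb E\big(\psi_1(x_0)\,e_t(K_{x_0})\,\psi_1(x_t)\big)=\lambda_1(1-\eta\lambda_1)^{t-1},$$

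we conclude that $\eta\lambda_1<2$.

*Step 2: $m_t(p)=O(t^{-b})$.* Let $\eta>\eta_*$. It suffices to treat $p$ close to $\alpha$. By (17) and Hölder's inequality, $\sigma_n=O(n^{1-p/q})$. For $p$ and $q$ close to $\alpha$ we have $1-p/q<bp-1$, so Lemma 3.7 applies.

Let $\eta<\eta_*$. Lemma 3.7 applies at $p_0=2$, which covers $p\le2$. For $p>2$ we iterate. Fix $r\in(p,\alpha)$ and $\vartheta\in(\frac1{2b},1)$, and define

$$\frac1{p_{i+1}}=\frac{\vartheta}{p_i}+\frac{1-\vartheta}r.$$

By Lemma 3.2, $m_t(r)$ is bounded. If $m_t(p_i)=O(t^{-b})$, Hölder's inequality gives $m_t(p_{i+1})=O(t^{-\vartheta b})$. This is square summable, so Lemma 3.7 improves it to $O(t^{-b})$. Since $p_i\uparrow r$, finitely many steps reach $p$.

*Step 3: general initial functions.* Telescoping between $A_{t-1}$ and $S^{t-1}$ gives

$$e_t(g)=(S^{t-1}g)(x_t)-\eta\sum_{s<t}\big(Y_s-\mathbb E(Y_s\mid x_{s+1},\dots,x_t)\big),\qquad Y_s=(S^{s-1}g)(x_s)\,G_{s,t}.$$

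The summands are martingale differences in reversed time. By (8),

$$[e_t(g)]_p^{\bar p}\le C\|S^{t-1}g\|_p^{\bar p}+C\sum_{s<t}[Y_s]_p^{\bar p}.$$

For $g=K_x$ we have $[Y_s]_p\le\|S^{s-1}K_x\|_\infty m_{t-s}(p)\le Cs^{-b}(t-s)^{-b}$. So (15) gives $\sup_x[e_t(K_x)]_p=O(t^{-b})$.

For general $g$, conditioning on $x_s$ now gives $[Y_s]_p\le C\|S^{s-1}g\|_p(t-s)^{-b}$. By (15), $[e_t(g)]_p=O(t^{-\beta})$. The remaining bound follows from (8) and (13)–(15). $\square$

**Proof of Theorem 2.1.** Part (i) follows from Lemmas 3.4 and 3.5.

For (ii), Lemma 3.4 allows us to choose $\max\{1,\alpha\}<q<2$. Take $w=\psi_k$ and $t=\lceil1/\lambda_k\rceil$. Then

$$\Phi(w,t)\le C\lambda_k^{1/q}\|\psi_k\|_{q'}\le C\lambda_k^{1/q}\|\psi_k\|_\infty^{2/q-1}=C\,\|L^{1/2}w\|_2\,\|\varphi_k\|_\infty^{2/q-1}.$$

Since $\|\varphi_k\|_\infty\to0$, Lemma 3.6 applies to $L^{1/2}(L^2)=\mathcal H_K$. $\square$

**Proof of Theorem 2.2.** Put $\gamma=d/(2s)$. We use two standard facts about Sobolev spaces: $\lambda_k\asymp k^{-1/\gamma}$, and the Gagliardo–Nirenberg inequality $\|g\|_\infty\le C\|g\|_K^\gamma\|g\|_2^{1-\gamma}$. On the span of $\psi_1,\dots,\psi_n$ they give $\|g\|_\infty\le C\sqrt n\,\|g\|_2$, that is,

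$$\sup_x\sum_{k\le n}\psi_k(x)^2\le Cn.\tag{18}$$

Summing over dyadic blocks proves (E) for $b<1-\gamma$.

(i) By Theorem 2.1 we may assume $\eta>\eta_*$, so that $\alpha<2$. Choose $b\in(\beta,1-\gamma)$ and $p\in(1/\beta,\alpha)$. Proposition 1 gives $\eta\lambda_1<2$, and hence $\|S^tf_\rho\|_p\le\|S^tf_\rho\|_2=O(t^{-\beta})$. The same proposition then gives $\sum_t\mathbb E|e_t(f_\rho)|^p<\infty$. Apply Lemma 3.5.

(ii) Choose $\max\{1,\alpha\}<q<1/\beta$. By Khintchine's inequality and (18), there are signs for which $w=\sum_{n\le k<2n}\pm\psi_k$ satisfies $\|w\|_{q'}\le C\sqrt n$ and $\|Lw\|_{q'}\le C\lambda_n\sqrt n$. For $t=\lceil1/\lambda_n\rceil$ we get

$$\|L^\beta w\|_2/\Phi(w,t)\ge c\,\lambda_{2n}^\beta\lambda_n^{-1/q}\to\infty.$$

Apply Lemma 3.6. $\square$

**Proof of Theorem 2.3.** Write $u_t=A_tf_\rho$, $\bar u_t=S^tf_\rho$, $N_t=u_t-\bar u_t$ and $e_t=e_t(f_\rho)$. For $1/b<p<\alpha$ and $\varepsilon>0$, Proposition 1 and (13) give

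$$[e_t]_p+[\|N_t\|_\infty]_p=O(t^{-\beta+\varepsilon}).\tag{19}$$

This proves the moment bound. By the Borel–Cantelli lemma, $\|N_t\|_\infty=O(t^{1/p-\beta+2\varepsilon})$ almost surely. With (5), it follows that the almost sure exponent is at most $1/\alpha-\beta$.

For the lower bound, fix $p\in(1/b,\alpha)$. Fix $\chi\in(-\beta,1/\alpha-\beta)$ so close to the right endpoint that $\|\bar u_t\|_\infty=o(t^\chi)$. Choose $q>\alpha$ with $\chi<1/q-\beta$, and let $\varepsilon$ be small in terms of these parameters. Let $n$ run through the infinite set on which $\|\bar u_n\|_\alpha\ge n^{-\beta-\varepsilon}$, and put $B=n^\chi$. We claim that

$$\mathbb P\big(\max_{n<t\le2n}|e_t|\le B\big)\to0.\tag{20}$$

The idea is to recover $\bar u_n$ from a time average of the run. Put $\ell=\lceil n^{1-\varepsilon}\rceil$, $k=\lceil3/\varepsilon\rceil$ and $D=\ell^{-1}\sum_{0\le j<\ell}S^j$. Then

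$$I-(I-D)^k=\sum_{0\le j<k\ell}c_jS^j,\qquad|c_j|\le2^k/\ell.$$

For large $n$ we have $k\ell\le n$, and $\|\bar u_t\|_\infty\le B/2$ on $[n,2n]$. Let $\hat u_t$ be $u_t$ truncated to $[-B,B]$. We decompose

$$\sum_jc_j\hat u_{n+j}-\bar u_n=-(I-D)^k\bar u_n+\sum_jc_jN_{n+j}+\sum_jc_j(\hat u_{n+j}-u_{n+j})=:I_1+I_2+I_3.$$

The operator $I-D$ vanishes on $\ker L$ and multiplies $\psi_i$ by a number of modulus at most $\ell\eta\lambda_i$. Hence

$$\|I_1\|_\infty\le\kappa\|I_1\|_K\le C\sup_{\lambda>0}\lambda^{-1/2}(\ell\lambda)^ke^{-cn\lambda}\le Cn^{-2}.$$

By (14), $I_2=\sum_{s\le2n}U_s\zeta_s$ with $U_s=\sum_{j:\,n+j\ge s}c_jS^{n+j-s}$. By (13), $\|U_sK_x\|_*\le C\ell^{-b}$. So (8) and (19) give

$$\mathbb E\|I_2\|_\infty\le C\ell^{-b}\Big(\sum_{s\le2n}s^{-(\beta-\varepsilon)\bar p}\Big)^{1/\bar p}\le Cn^{3\varepsilon}\big(n^{-b}+n^{-\beta-(b-1/\bar p)}\big).$$

Finally, $|\hat u_t-u_t|\le\|N_t\|_\infty\mathbf 1\{\|N_t\|_\infty>B/2\}$. So (19) gives

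$$\mathbb E\|I_3\|_\infty\le Cn^{-(\beta-\varepsilon)p}B^{1-p}=Cn^{-\beta+p\varepsilon-(p-1)(\chi+\beta)}.$$

Since $b>\beta$, $b>1/\bar p$ and $\chi+\beta>0$, all three bounds are $o(n^{-\beta-\varepsilon})$ when $\varepsilon$ is small. Thus $\|\sum_jc_j\hat u_{n+j}\|_q\ge\frac12n^{-\beta-\varepsilon}$ with probability tending to one. On that event, Hölder's inequality yields

$$Z_n:=\sum_{t=n}^{2n-1}\|\hat u_t\|_q^q\ge c\,\ell\,n^{-(\beta+\varepsilon)q}=:\omega_n.$$

For small $\varepsilon$ we have $\omega_n/B^q\to\infty$.

On the other hand, Lemma 3.3 applied conditionally to $u_n$ gives

$$\mathbb E\big(Z_n\mathbf 1\{\max_{n<t\le2n}|e_t|\le B\}\big)\le CB^q.$$

The probability in (20) is therefore at most $\mathbb P(Z_n<\omega_n)+CB^q/\omega_n$, which tends to zero.

By (20), almost surely $\max_{n<t\le2n}|e_t|>n^\chi$ for infinitely many $n$. By (7), the exponent of $\|u_t\|_1$ is at least $\chi$. Let $\chi\uparrow1/\alpha-\beta$. $\square$

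**Proof of Theorem 2.4.** *Upper bounds.* Fix $1/b<p<\alpha$ and consider one machine. With $\xi_t=y_t-f_\rho(x_t)$, its residual is

$$r_t:=y_t-f_t(x_t)=\xi_t+e_t(f_\rho)-\eta\sum_{s<t}\xi_sG_{s,t}.$$

The last sum consists of martingale differences in reversed time. By (8) and Proposition 1, $\sup_t[r_t]_p<\infty$. As in (14),

$$f_{t+1}-\mathbb Ef_{t+1}=\eta\sum_{s\le t}S^{t-s}\big(r_sK_{x_s}-\mathbb E(r_sK_{x_s}\mid\mathcal F_{s-1})\big).$$

So (8) and (13) give $\sup_t[\|f_t-\mathbb Ef_t\|_*]_p<\infty$. Also $\|\mathbb Ef_t-f_\rho\|_K\to0$, since $\eta\lambda_1<2$.

Suppose that for each $t$ we have $I_t=\lceil t^{\nu'}\rceil$ independent nonnegative variables $Y_{t,i}$, all with $[Y_{t,i}]_p\le C$. Put $h_t=t^{(1+\nu')/p+\varepsilon}$. Then $\sum_t\mathbb P(\max_iY_{t,i}>h_t)<\infty$. Since $e^u\le1+2u$ on $[0,1]$, Markov's inequality gives

$$\mathbb P\Big(\sum_i\min\{Y_{t,i},h_t\}>2CI_t+2h_t\log t\Big)\le t^{-2}.$$

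Hence, almost surely,

$$I_t^{-1}\sum_iY_{t,i}=O\big(1+t^{(1+\nu')/p-\nu'+2\varepsilon}\big).\tag{21}$$

Taking $\nu'=\nu$ and $Y_{t,j}=\|f_t^j-\mathbb Ef_t\|_*$ proves the upper bound in (ii).

For (i), choose $\nu'\in(\frac1{\alpha-1},\nu)$. Choose $p$ and $\varepsilon$ so that the right side of (21) is $O(1)$. Split the machines into $I_t$ groups of size comparable to $g_t=t^{\nu-\nu'}$. Let $Y_{t,i}$ be $g_t^{-1/\bar p}$ times the $*$-norm of the sum of $f_t^j-\mathbb Ef_t$ over group $i$. By (8) these variables have bounded $p$-th moments. So (21) gives $\|\bar f_t-\mathbb Ef_t\|_*=O(g_t^{1/\bar p-1})\to0$.

*Lower bound.* Fix $\nu<\chi<(1+\nu)/\alpha$, and $q>\alpha$ with $q\chi<1+\nu$. Put $B=n^\chi$ and $\ell=2\lceil\log^2n\rceil$. Apply Lemma 3.3 to $g=K_x$ with horizon $\ell/2$, keeping only the first term on the left. With (7) this gives, for large $n$ and all $x$,

$$\mathbb P\big(\max_{0\le i\le\ell}\|A_iK_x\|_1>cB\big)\ge cB^{-q}.\tag{22}$$

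Fix $s\in[n,2n]$ and condition on all data before time $s$. For each $j\le J_n$, replace $y_s^j$ by a conditionally independent copy $\tilde y_s^j$ given $x_s^j$. The modified system has the same conditional law as the original one. At time $t=s+1+i$, the two values of $J_t\bar f_t$ differ by $\sum_{j\le J_n}D_j(i)$, where

$$D_j(i)=\eta\,(y_s^j-\tilde y_s^j)\,T_{x_{s+i}^j}\cdots T_{x_{s+1}^j}K_{x_s^j}.$$

The $D_j$ are independent and symmetric. Give them the norm $\|D\|=\max_{0\le i\le\ell}\|D(i)\|_1$. The labels are bounded and their variance is bounded below, so $\mathbb P(|y-\tilde y|>c\mid x)\ge c$. By (22), $\mathbb P(\|D_j\|>cB)\ge cB^{-q}$. Lévy's inequality [13, Proposition 2.3] now gives

$$\mathbb P\Big(\big\|\textstyle\sum_jD_j\big\|>cB\Big)\ge\frac12\,\mathbb P\big(\max_j\|D_j\|>cB\big)\ge c\min\{1,n^\nu B^{-q}\}.$$

On this event one of the two systems has $J_t\|\bar f_t\|_1>cB/2$ for some $t\in[s+1,s+\ell+1]$. So the original system does so with conditional probability at least $c\min\{1,n^\nu B^{-q}\}$.

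Apply this at $s=n,\ n+\ell+1,\ n+2(\ell+1),\dots$, up to $2n$. The probability that every window fails is at most

$$\exp\big(-c\,(n/\ell)\min\{1,n^{\nu-q\chi}\}\big)\to0.$$

So the exponent of $\|\bar f_t\|_1$ is almost surely at least $\chi-\nu>0$, and the same holds for $\|\bar f_t-f_\rho\|_1$. Let $\chi\uparrow(1+\nu)/\alpha$. $\square$

**Example.** Let $\rho_X$ be uniform on $[0,1]$. Let $a>0$ be continuous and nonconstant with $\int a^2=1$, and put $F(x)=\int_0^xa^2$. For $s>1$ and small $\delta>0$ consider

$$K(x,x')=a(x)a(x')\Big(1+2\delta\sum_{k\ge1}k^{-2s}\cos(\pi kF(x))\cos(\pi kF(x'))\Big).$$

The eigenvalues are $1$ and $\delta k^{-2s}$, and the eigenfunctions are uniformly bounded. So (E) holds uniformly in $\delta$ for $b<1-1/(2s)$. Given $\alpha_0>1/b$, let $\eta>0$ solve $\int|1-\eta a^2|^{\alpha_0}=1$. Then $\eta<2$ by Jensen's inequality. We claim that $\alpha\to\alpha_0$ as $\delta\to0$.

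For fixed $t$, $m_t(p)^p$ tends to $(\int a^p)^2(\int|1-\eta a^2|^p)^{t-1}$. If $1/b<p<\alpha_0$, this limit decays geometrically, so the hypothesis of Lemma 3.7 holds at one large $n$ for all small $\delta$. Hence $\Lambda(p)=0$ by Lemma 3.2. If $p>\alpha_0$, the limit is unbounded in $t$. When $\Lambda(p)=0$, the proof of Lemma 3.2 bounds $m_t(p)$ uniformly in $\delta$, because $K\ge\frac12\min a^2$. Hence $\Lambda(p)>0$ for small $\delta$, which proves the claim. Applying the claim to nearby step sizes and using Lemma 3.4 shows that $\eta\ne\eta_*$ for small $\delta$ when $\alpha_0\neq2$.

Finally, for $0<\beta<b$ take the Weierstrass-type target

$$f_\rho(x)=a(x)\sum_{j\ge0}2^{-2s\beta j}\cos(2^j\pi F(x)).$$

Summing the coefficients of $S^tf_\rho$ gives $\|S^tf_\rho\|_\infty\le Ct^{-\beta}$. Testing against an eigenfunction in the series with eigenvalue comparable to $1/t$ gives $\|S^tf_\rho\|_1\ge ct^{-\beta}$. So (5) holds. Gradient descent learns this function at the rate $t^{-\beta}$, while almost every run of (1) has exponent exactly $1/\alpha-\beta$.
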